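# Towards a Simpler Analysis of GFlowNet Credit Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative flow network (GFlowNet) can match a reward with many different flows, and these flows credit partial objects differently. Shen et al. (2023) argue, in a tabular string model, that maximum entropy and trajectory balance training give little credit to a shared substring, while guided training gives it all the credit. We reprove this comparison from first principles. Reading a trajectory backwards as coin flips replaces the path counting, and a monotone coupling gives the beta-binomial tail bound at every threshold. Two of the original theorems are false as printed: one parameter of the tail bound is off by a factor of two, and the guided result lacks a hypothesis. We give counterexamples and prove exact replacements.

## 1. Introduction

A GFlowNet builds an object step by step and is trained to output it with probability proportional to its reward (Bengio et al., 2021; 2023). The reward does not determine how flow is divided among the ways of building an object. The main theoretical result of Shen et al. (2023) compares how three objectives make this division. It consists of their Theorems C.4, C.6, C.7 and C.9. Most of the work goes into Theorem C.7, a tail bound for trajectory balance.

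Their argument uses three counting properties, a Stirling estimate with two parity cases, and the Dirichlet-multinomial law of a many-color urn. It then compares beta-binomial tails through their means and variances. We use one observation about coin flips, one integral and one coupling, and we assume none of their lemmas.

The outcome is as follows.

- Theorems C.4 and C.6 are proved in full, the first with explicit constants.
- Theorem C.7 is false as printed. We prove it with the urn's initial size corrected. The proof also lowers the mean parameter and removes the restrictions on the threshold and the string length. With the printed parameters, the inequality holds up to a factor of two.
- Theorem C.9 is false as printed. We find the necessary and sufficient condition for its conclusion.

Their Theorem 6.1, that guided trajectory balance samples from the target distribution, already has a proof consisting of one summation. We include it but claim no simplification of it.

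## 2. Preliminaries

States and actions form a finite directed acyclic graph with source $s_0$. Parallel edges are allowed. Each terminal state $y$ has a reward $R(y)\ge0$. A *flow* gives a weight $F(\tau)\ge 0$ to each trajectory from $s_0$ to a terminal state. The flow of a state or edge is the total weight of the trajectories that use it. For a set $A$ of states, $F(A)=\sum_{s\in A}F(s)$. A forward policy $P_F$ and a constant $Z>0$ define the flow $F(\tau)=ZP_F(\tau)$.

**Balance constraints.** For each terminal $y$, let $g_y$ be a probability distribution on the trajectories ending in $y$. Consider the constraint

$$F(\tau)=R(y)\,g_y(\tau)\qquad\text{for all }y\text{ and all }\tau\text{ ending in }y. \tag{1}$$

Adding (1) over the trajectories through a state $s$ gives

$$F(s)=\sum_y R(y)\Pr_{\tau\sim g_y}(s\in\tau). \tag{2}$$

This reading of flows as visit probabilities is standard; see Bengio et al. (2023) and Morozov et al. (2025).

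**Trajectory balance (TB).** Whitammer et al. (2022) take $g_y$ to be the law of a backward policy $P_B$ started at $y$, and penalize the squared log-ratio of the two sides of (1). We count this loss as zero exactly when the two sides agree, including when both vanish.

Zero loss is attainable for every fixed $P_B$. To see this, define $F$ by (1) and put $Z=F(s_0)$. For an edge $e:s\to s'$, put $P_F(e|s)=F(e)/F(s)$, choosing $P_F$ arbitrarily where $F(s)=0$. Then $F(s)P_F(e|s)=F(s')P_B(e|s')$, and chaining this along $\tau$ gives $ZP_F(\tau)=F(\tau)$. Thus (1) holds at every global minimum.

**Maximum entropy (MaxEnt).** This is TB with $P_B$ fixed to be uniform (Zhang et al., 2022).

**Beta-binomial tails.** Write $(z)_j=z(z+1)\cdots(z+j-1)$. The beta-binomial law with $m$ trials, $\alpha/(\alpha+\beta)=\rho$ and $\alpha+\beta=\kappa$ has upper tail

$$T_m(u;\rho,\kappa)=\sum_{\substack{0\le j\le m\\ j>u}}\binom mj\frac{(\kappa\rho)_j\,(\kappa(1-\rho))_{m-j}}{(\kappa)_m}. \tag{3}$$

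## 3. Credit Assignment for a Shared Substring

The model is that of Shen et al. (2023, Appendix C).

**Definition 3.1 (Two-string setting).** Starting from the empty string, each action adds a letter at the left or right end, until the length is $n$. The data are two strings $x,x'$ of length $n$, each with reward $r>0$. A string is *shared* if it is a substring of both. There is a unique longest shared string $s^*$, of length $1\le k<n$. It occurs once in $x$, after $a$ letters, and once in $x'$, after $a'$ letters. Let $S$ be the set of the other length-$k$ substrings of $x$, and put

$$d=n-k,\qquad b_j=2^{-d}\binom dj,\qquad p=\frac{b_a+b_{a'}}2 .$$

**Remark 1.** We follow the conventions used in the original proofs. Left and right additions are distinct actions, and flows count only trajectories ending in $x$ or $x'$. Those proofs also take the $d+1$ length-$k$ substrings of each string to be distinct, so that $|S|=d$. We need only that $s^*$ is not repeated.

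**Definition 3.2 (Tabular TB training).** Every trajectory starts with weight $F_0(\tau)=\epsilon>0$. Each step draws a trajectory ending in $x$ or $x'$ with probability proportional to its current weight. It then adds $\Delta=\lambda(r-\epsilon)>0$ to that weight, where $\lambda$ is the learning rate. Let $F_t$ be the flow after $t$ steps, and let $N_t$ count the trajectories through $s^*$ among the first $t$ draws. Put $c=\epsilon2^{n-1}/\Delta$.

Every trajectory visits exactly one state of length $k$. So $N_m/m$ is the share that $s^*$ receives of all the flow added to length-$k$ states in $m$ steps. This is the quantity bounded in Theorem C.7.

**Theorem 3.3 (MaxEnt and TB under-credit the shared substring).** *In the two-string setting, the following hold.*

**(a)** *At a global minimum of MaxEnt, $F(s^*)=r(b_a+b_{a'})$ and $F(S)=r(1-b_a)$. If $a$ and $a'$ are each uniform on $\{0,\dots,d\}$, then*

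$$\frac{\mathbb E F(s^*)}{\mathbb E F(S)}=\frac2d,\qquad \frac{2}{d+1}\le \mathbb E\left[\frac{F(s^*)}{F(S)}\right]\le\frac{4}{d+1}.$$

**(b)** *Under tabular TB training, given the first $t$ steps, the next step adds less expected flow to $s^*$ than to $S$ if and only if $F_t(s^*)<F_t(S)$.*

**(c)** *Under tabular TB training, for all $m\ge1$, all real $\psi$, and all $q$ with $\sqrt{2/(\pi d)}\le q<1$,*

$$\Pr(N_m/m>\psi)=T_m(\psi m;p,2c)\le T_m(\psi m;q,2c). \tag{4}$$

The proof is in Appendix B.

**Remark 2.** Part (a) contains the $\Theta(1/d)$ estimate of Theorem C.4. Part (b) contains Theorem C.6, whose hypothesis is $F_t(s^*)<F_t(S)$ because $|S|=d$ there.

Theorem C.7 takes $q=e/(\pi\sqrt d)$, which part (c) allows since $\sqrt{2\pi}<e<\pi$. It assumes $d\ge3$ and $\psi\ge q$, which we do not need. Its bound has $c$ in place of $2c$, and Appendix A shows that this version is false.

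## 4. Guided Trajectory Balance

Shen et al. allow the distributions $g_y$ in (1) to be arbitrary and call them a *guide*.

**Theorem 4.1 (Shen et al., Theorem 6.1).** *If $F=ZP_F$ satisfies (1), then $P_F$ outputs each terminal $y$ with probability $R(y)/Z$.*

*Proof.* Take $s=y$ in (2). ∎

This is their argument, and it is the usual one for TB; see Dall'Antonia et al. (2026, Appendix D.1).

**The substructure guide.** On the data $\{x,x'\}$, the guide of Shen et al. (2023, Appendix A.2) builds a target $y$ from the empty string by two rules:

1. If the current state has a shared child, move to a uniformly chosen shared child.
2. Otherwise, move to a uniformly chosen child that is a substring of $y$.

Parallel edges split the probability of a move equally. Training first fits $P_B$ to the guide by a squared log-ratio loss. It then fits $P_F$ by TB with that $P_B$ fixed.

**Theorem 4.2 (Credit under the substructure guide).** *In the two-string setting, the probability $h$ that the guide visits $s^*$ is the same for both targets. At global minima of the two training phases,*

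$$F(s^*)=2rh,\qquad F(S)=r(1-h).$$

*Moreover, $h=1$ if and only if every shared string is a substring of $s^*$.*

Theorem C.9 asserts $F(s^*)=2r$ and $F(S)=0$. It therefore holds exactly under this last condition.

## 5. Discussion

The negative results rest on one number, $p$. It is the fraction of the MaxEnt flow that passes through $s^*$, and it is also the initial composition of the TB urn.

The model and its interpretation as an urn are due to Shen et al., and our proof of part (b) is essentially theirs. Chen and Mauch (2023) reuse their path counts for order-preserving GFlowNets. We know of no other proof of the tail bound.

Our tools are classical. The urn law goes back to Eggenberger and Pólya (1923). The coupling adapts the common-uniform coupling of binomials recalled by Klenke and Mattner (2010, §1.1). Powers of the cosine are a standard route to binomial estimates; see Doyle (2010).

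The simplification lies in parts (a) and (c) of Theorem 3.3. Our proof of Theorem 4.2 is longer than the original one, which takes for granted that the guide always reaches $s^*$.

## A. Appendix: Notes

These notes compare our statements with the printed ones. Appendix B does not depend on them.

**The printed tail bound fails.** Theorem C.7 claims

$$\Pr(N_m/m>\psi)\le T_m(\psi m;q,c)\qquad\text{for } q=\frac e{\pi\sqrt d}\le\psi\le1,\quad d\ge3. \tag{5}$$

Let $x$ and $x'$ each consist of 17 distinct letters, and let them share only their middle letter. Then $d=16$, $p=12870/65536>0.19$ and $q=e/(4\pi)<0.22$. Take $m=4$, $\epsilon=1$, $\lambda=1/2$ and $r=2^{17}+1$, so that $c=1$.

With $\psi=q$ we have $0<\psi m<1$, so the event in (5) is $N_4\ge1$. By (3) and (4),

$$\Pr(N_4=0)=(1-p)\left(1-\tfrac{2p}3\right)\left(1-\tfrac p2\right)\left(1-\tfrac{2p}5\right)<0.6,$$

$$1-T_4(4q;q,1)=(1-q)\left(1-\tfrac q2\right)\left(1-\tfrac q3\right)\left(1-\tfrac q4\right)>0.6 .$$

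The left side of (5) is therefore above $0.4$, and the right side is below $0.4$. Forcing two steps on each string, as in their Definition 5.3, does not help. In that case $\Pr(N_4=0)=(1-p)^2(1-p/2)^2<0.6$.

**What survives with the printed parameters.** The value $c$ accounts for the initial flow into only one of the two strings. If all $m$ steps train on $x$ alone, the proof of part (c), with $(b_a,c)$ in place of $(p,2c)$, gives (5) as written.

For two strings, (5) holds once its right side is doubled. Take independent unit-scale gamma variables $A_1,A_2$ of shape $cq$ and $B_1,B_2$ of shape $c(1-q)$. Each $\theta_i=A_i/(A_i+B_i)$ is $\mathrm{Beta}(cq,c(1-q))$. Their weighted average

$$\theta=\frac{A_1+A_2}{A_1+B_1+A_2+B_2}$$

is $\mathrm{Beta}(2cq,2c(1-q))$. The function $G(z)=\Pr(\mathrm{Bin}(m,z)>u)$ is nonnegative and nondecreasing, so $G(\theta)\le G(\theta_1)+G(\theta_2)$. A beta-binomial is a beta mixture of binomials, so taking expectations gives $T_m(u;q,2c)\le2T_m(u;q,c)$. Now apply (4).

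**The guide can miss $s^*$.** Take $x=\texttt{ACGT}$ and $x'=\texttt{TGAC}$, so $s^*=\texttt{AC}$. All four letters are shared, so the guide's first letter is uniform. It reaches $s^*$ exactly when that letter is $\texttt A$ or $\texttt C$. Hence $h=1/2$ and $F(s^*)=r$, whereas Theorem C.9 claims $2r$.

**The value $2/d$.** Their informal Proposition 5.2 states $2/d$ as the expected ratio in part (a). It is the ratio of the expectations. For $d=2$ and independent offsets, the expected ratio is $29/27$.

## B. Appendix: Proofs

### B.1. Properties

**Property 1 (Trajectories are coin flips).** *There are $2^{n-1}$ trajectories ending in $x$, and the uniform backward policy makes them equally likely. A fraction $b_a$ of them visit $s^*$. The same holds for $x'$ with $b_{a'}$.*

*Proof.* Read backwards, a trajectory is a list of $n-1$ free choices of which end to delete, followed by deletion of the last letter. The uniform backward policy makes these choices by fair coin flips. The trajectory visits $s^*$ exactly when $a$ of the first $d$ flips say "left". ∎

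**Property 2 (No position is likely).** *For all $j$, we have $b_j\le1/2$ and $b_j\le\sqrt{2/(\pi d)}$.*

*Proof.* Given the first $d-1$ flips, at most one outcome of the last flip brings the number of lefts to $j$. This gives the first bound.

For the second, expand $\cos^d\theta=\sum_\ell b_\ell e^{i(2\ell-d)\theta}$. These exponentials are orthogonal on $(-\pi/2,\pi/2)$, so

$$b_j=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^d\theta\,\cos((2j-d)\theta)\,\mathrm d\theta\le\frac1\pi\int_{\mathbb R}e^{-d\theta^2/2}\,\mathrm d\theta=\sqrt{\frac2{\pi d}}.$$

Here $0<\cos\theta\le e^{-\theta^2/2}$ on that interval, by integrating $\tan\theta\ge\theta$ on $[0,\pi/2)$. ∎

### B.2. Maximum entropy GFlowNets

*Proof of Theorem 3.3(a).* A trajectory into $x$ visits either $s^*$ or exactly one state of $S$. A trajectory into $x'$ avoids $S$. So (2) and Property 1 give $F(s^*)=r(b_a+b_{a'})$ and $F(S)=r(1-b_a)$.

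The $b_j$ sum to one, so $\mathbb E b_a=\mathbb E b_{a'}=1/(d+1)$. Hence $\mathbb EF(s^*)=2r/(d+1)$ and $\mathbb EF(S)=rd/(d+1)$. Property 2 gives $r/2\le F(S)\le r$, which yields the bounds on the expected ratio. ∎

### B.3. Trajectory balance GFlowNets

*Proof of Theorem 3.3(b) and (c).* By Property 1, after $t$ steps the total weight is $\Delta(2c+t)$, and $F_t(s^*)=\Delta(2cp+N_t)$. The next step therefore adds expected flow $F_t(A)/(2c+t)$ to any set $A$ of length-$k$ states. This proves (b).

Given the past, the next draw visits $s^*$ with probability $(2cp+N_t)/(2c+t)$. Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. For $0<\rho<1$, define

$$M_0^\rho=0,\qquad M^\rho_{t+1}=M^\rho_t+\mathbf 1\left\{U_t<\frac{2c\rho+M_t^\rho}{2c+t}\right\}.$$

Then $M^p$ has the same law as $N$. The right side of the recursion is nondecreasing in both $\rho$ and $M_t^\rho$. Since $p\le q$ by Property 2, induction gives $M^p_m\le M^q_m$.

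Multiplying the step probabilities shows that each sequence of $m$ increments with $j$ ones has probability

$$\frac{(2c\rho)_j\,(2c(1-\rho))_{m-j}}{(2c)_m}.$$

There are $\binom mj$ such sequences, so $\Pr(M_m^\rho>u)=T_m(u;\rho,2c)$. Together with $M_m^p\le M_m^q$, this proves (4). ∎

### B.4. Substructure GFlowNets

*Proof of Theorem 4.2.* Let $w_y(\cdot)$ be the probability that the guide with target $y$ uses a given state or edge. A path to a shared state contains only shared states, so the guide can follow it only by rule 1. That rule ignores the target. Thus $w_x=w_{x'}$ on shared states and on the edges entering them. In particular, $h=w_y(s^*)$ does not depend on $y$.

A state that is not shared is visited under at most one target. We may therefore define

$$P_B(e|s')=\frac{w_y(e)}{w_y(s')}\qquad\text{for }e:s\to s',$$

using any $y$ with $w_y(s')>0$, and choose $P_B$ arbitrarily at unvisited states.

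Write $g_y(e|s)$ for the guide's step probability. Then $w_y(e)=w_y(s)g_y(e|s)$ and $w_y(s_0)=w_y(y)=1$. So the product of $P_B$ along any $\tau$ in the support of $g_y$ telescopes to $g_y(\tau)$. These products already sum to one, so the two laws agree everywhere.

The first phase thus has minimum loss zero, and every minimizer reproduces the guide. The second phase then enforces (1), and (2) gives $F(s^*)=2rh$ and $F(S)=r(1-h)$.

Suppose every shared string is a substring of $s^*$. Each proper substring of $s^*$ has a shared child, so rule 1 applies and moves to a longer substring of $s^*$. After $k$ steps the guide is at $s^*$, and $h=1$.

Conversely, suppose a shared string $v$ is not a substring of $s^*$. The guide reaches $v$ with positive probability, by passing through its prefixes. Since $|v|\le k$, the guide's length-$k$ state then contains $v$ and cannot be $s^*$. Hence $h<1$. ∎
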